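# The Price of Not Knowing the Number of Malicious Clients in Quantity-Aware Aggregation of Gaussian Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, clients report their dataset sizes, or *quantities*, together with their updates. The server knows neither how many clients are lying nor how noisy the honest updates are. The FedRA method of Yi et al. aims to profit from large honest quantities, to be unaffected by forged ones, and to adapt to the number of malicious clients.

We determine how far these aims are compatible for one round of isotropic Gaussian updates in $\mathbb R^d$. There are $n$ clients, and an attacker who sees all updates replaces at most $M\le (n-2)/2$ of them. For every vector of reported quantities, we characterize the expected errors that a single rule can guarantee simultaneously against $0,1,\dots,M$ malicious clients. The characterization is tight up to a factor that depends only on $n/(n-2M-1)$.

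For fixed $n$, $d$ and $M\ge1$, and quantities within a ratio $\Lambda$, the worst-case loss against a server that is told the number of malicious clients is
$$\Theta\big(\Lambda^{1/(2d(n-2M)+2)}\big).$$
The loss falls to $\Theta(\sqrt{1+\ln\Lambda})$ if the noise level is known. When it is unknown, a rule that matches FedAvg up to a constant in attack-free rounds must suffer a worst-case error polynomial in the forged quantity. This last statement holds even against one malicious client who sees nothing.

## 1 Introduction

Federated averaging (FedAvg) [1] weights each update by the quantity of data behind it. This matters when a few clients hold most of the data. It also lets a malicious client gain influence by overstating its quantity [2, 3].

Yi et al. [3] propose FedRA as a defense and give it three aims.

- **Quantity awareness:** large honest quantities should reduce the error.
- **Quantity robustness:** the error should not depend on forged quantities.
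- **Adaptation:** the server should cope with a number of malicious clients that changes from round to round.

Their error bound is proportional to the noise level, which the server does not know, and it assumes a cap on malicious quantities. Their estimator of the number of malicious clients is evaluated experimentally.

With equal quantities and Gaussian noise, adaptation is easy, because a median needs neither the number of outliers nor the noise level. Unequal quantities change this. A very large client must be trusted unless the small clients contradict it, and the strength of their contradiction depends on the noise level. Small clients occasionally agree with each other by accident. They then look like very precise witnesses against an honest large client.

In this paper, we compute the cost of this effect. Our contributions, all for one round of Gaussian updates, are the following.

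- We prove that, with an unknown noise level, quantity robustness and FedAvg's attack-free accuracy are incompatible even against an attacker who sees nothing (Proposition 1).
- Against an attacker who sees all updates, we characterize all simultaneously achievable expected errors, for all quantities and dimensions (Theorem 1). The constants are universal when $n\ge 3M+1$. The matching rule is explicit, but we do not claim that it is computationally efficient.
- Against the same attacker, we find the order of the worst-case price of adaptation (Corollary 2 and Table 1). In the $L^1$ setting of [3], with $n=2M+2\ge4$ fixed, it is $\Theta(\Lambda^{1/6})$ in every dimension (Corollary 3).

**Table 1.** Worst-case error relative to a server that knows both parameters. Here $n$, $d$ and $M\geq 1$ are fixed, and the quantities lie within a ratio $\Lambda$.

| | Noise level known | Noise level unknown |
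|---|---|---|
| Number of malicious clients known | $1$ | $\Theta(1)$ |
| Number unknown, at most $M$ | $\Theta(\sqrt{1+\ln\Lambda})$ | $\Theta(\Lambda^{1/(2d(n-2M)+2)})$ |

## 2 Related Works

### 2.1 Robust Aggregation

Krum [4] and the coordinate-wise rules of Yin et al. [5] do not use quantities. Portnoy et al. [2] truncate them. Zhao et al. [6] allow unequal quantities when the malicious clients hold a small share of the samples. Chaudhuri et al. [7] study unequal corruption probabilities, and Ng et al. [8] study unequal batch sizes under contamination and privacy constraints. Chen et al. [9] quantify the cost of tuning an unweighted aggregator with a wrong number of malicious clients. We ask which errors an arbitrary rule can achieve for all such numbers at once.

### 2.2 Adaptation to the Corruption Level

Jain et al. [10] show that estimators tuned to different corruption levels can be combined at a constant-factor loss, provided their error radii are known and hold simultaneously. They also show that adapting to both the variance and the corruption level is impossible when the shape of the distribution is unrestricted. Adapting to two parameters is likewise costly for density estimation [11] and for confidence intervals [12]. Our obstruction concerns point estimation of an exactly Gaussian mean and comes from the unequal quantities.

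### 2.3 Efficiency Versus Robustness

The closest earlier results concern the logarithmic price of adaptation, due to Lepski [13] and Brown and Low [14]. Bickel [15] and Armstrong et al. [16] study how to combine a precise but possibly biased Gaussian estimate with an imprecise unbiased one, when the variances are known. Our logarithmic price for a known noise level is an instance of this phenomenon. To our knowledge, the characterization for all quantities and the sharp polynomial price for an unknown noise level are new.

Our rule builds on Huber's clipped tests [17], Rousseeuw's least trimmed squares [18] and Lepski's method. The lower bounds use the standard tools of maximal coupling, posterior resampling and change of measure.

## 3 Problem Definition

We consider one round with $n$ clients. Their reported quantities are positive integers $q_1\ge\dots\ge q_n$, and we write $Q_b=\sum_{i>b}q_i$. A per-sample gradient has law $\mathcal N(\mu,\sigma^2I_d)$. The honest update of client $i$ is therefore
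$$X_i=\mu+\sigma Z_i/\sqrt{q_i},$$
where the $Z_i\sim\mathcal N(0,I_d)$ are independent.

The server receives $g=(g_1,\dots,g_n)$, which differs from $X$ in at most $m$ entries. A client that forges its quantity is one of these entries, and its $X_i$ is a fictitious variable that gets overwritten. Quantities are fixed before the noise is drawn.

A rule $\mathcal A$ may be randomized and may depend on the quantities and on an upper bound $M$ for $m$. It does not know $m$. Unless we say otherwise, it does not know $\sigma$ either. Norms without a subscript are Euclidean.

**Definition 1 (Achievable).** A vector $0<r_0\le\dots\le r_M$ is *achievable* if one rule satisfies
$$\mathbb E\|\mathcal A(g)-\mu\|\le\sigma r_m$$
for all $\mu$, all $\sigma>0$, all $m\le M$, and all informed attacks (Section 4) on at most $m$ clients.

## 4 Threat Model

**Attacker's Objective.** The attacker wants to increase the expected aggregation error.

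**Attacker's Knowledge.** An *informed* attacker knows $\mu$, $\sigma$, $X$ and the rule, but not the rule's random coins. A *blind* attacker sees no honest update, as in the threat model of [3].

**Attacker's Capability.** An informed attacker may choose which entries to replace after seeing $X$. A blind attacker controls a fixed set of clients and sends updates that are independent of the honest ones.

## 5 Quantity-robust Defenses Cannot Match FedAvg

**Proposition 1.** *Partition the clients into sets $S_0,S_1,T$ with $|S_0|=a$, $|S_1|=m$ and $|T|\ge2$. Put*
$$Q=\sum_{i\in T}q_i,\qquad \nu=d(|T|-1),\qquad h=\sqrt{(\nu+1)/Q}.$$
*Consider a rule that does not know $\sigma$. Suppose that, for all $\mu$ and $\sigma$, its expected error is at most $\sigma r_a$ when an informed attacker controls $S_0$, and at most $\sigma r_m$ when a blind attacker controls $S_1$. Then*
$$r_a\,\max(r_m,h)^{\nu}\ \ge\ (h/130)^{\nu+1}.\tag{1}$$

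The proof is in Appendix A.1. Take $a=0$, so that only a blind attacker is involved. Let $q$ be the total quantity reported by $S_1$. Inequality (1) has two consequences.

**Robust rules waste large honest quantities.** If $r_m$ stays bounded as $q\to\infty$, then $r_0$ stays bounded away from zero. The attack-free error of FedAvg is at most $\sigma\sqrt{d/q}$, which tends to zero. Thus a bound like Proposition 1 of [3] can be freed from its cap on malicious quantities only by limiting the benefit of honest ones.

**Efficient rules are hurt by forged quantities.** Suppose $r_0\le K\sqrt{d/q}$, so that $h/r_0\ge\sqrt{q/(K^2Q)}$. Once $q>130^{2\nu+2}K^2Q$, the maximum in (1) must be $r_m$, and
$$r_m\ \ge\ \frac{h}{130^2}\Big(\frac{q}{K^2Q}\Big)^{1/(2\nu)}.\tag{2}$$
Remark 1 shows that this exponent is optimal when $2m+2\le n$.

## 6 Methodology

We now construct a rule that matches the lower bounds. Its input is a target vector $r$ that is admissible in the sense of Definition 3 below. It has two components: a quantity-aware scorer, and a chain of projections that replaces the estimation of the number of malicious clients.

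### 6.1 Quantity-aware Scorer

Let $\Phi$ be the standard normal distribution function. Then $\tau(t)=2\Phi(t/2)-1$ is the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(t,1)$. For $R>0$ and an integer $0\le b<n$, put $t_i=R\sqrt{q_i}$ and define
$$
\begin{aligned}
J(b,R)&=\min\Big\{\sum_i(1-e_i)t_i^2:\ e\in[0,1]^n,\ \sum_ie_i\tau(t_i)\le b\Big\}\\
&=\max_{\lambda\ge0}\Big\{\sum_i\min\big(t_i^2,\lambda\tau(t_i)\big)-\lambda b\Big\}.
\end{aligned}\tag{3}
$$
The two forms agree by linear programming duality.

Client $i$ carries information $t_i^2$ about a shift of length $R$. Erasing this information costs $\tau(t_i)$ replacements on average. So $J(b,R)$ is the information that survives $b$ replacements.

**Lemma 1.** *$J$ is nonincreasing in $b$, and $J(b,KR)\ge K^2J(b,R)$ for $K\ge1$. Moreover,*
$$R^2Q_b-3n\le J(b,R)\le R^2Q_b .$$

For $y\in(\mathbb R^d)^n$ and $\theta\in\mathbb R^d$, write $y-\theta=(y_i-\theta)_{i\le n}$.

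**Definition 2 (Score).** A *$b$-score* is a Lipschitz function $N:(\mathbb R^d)^n\to[0,\infty)$ such that
$$\|\theta-\theta'\|\le N(y-\theta)+N(y'-\theta')$$
for all $\theta,\theta'$ and all $y,y'$ that differ in at most $b$ entries.

**Lemma 2.**

1. *The quadratic score $N(z)=(\sum_iq_i\|z_i\|^2/Q_b)^{1/2}$ is a $b$-score.*
2. *If $J(b,R)>0$, there is a $b$-score $N$, called the quantile score for $(b,R)$, that does not depend on $\sigma$ and satisfies*
$$\Pr[N(X-\mu)>20x\sigma R]\le e^{3d-xJ(b,R)}\qquad\text{for all }x\ge1.$$

The lemmas are proved in Appendices A.5 and A.6. The latter gives the quantile score explicitly.

### 6.2 Successive Projections

We first choose a set of *levels*. The largest level is $M$. The level below a level $m$ is the largest $a$ with $r_a\le r_m/2$, if there is one.

For levels $a\le m$, put
$$b=a+m,\qquad \nu=d(n-b-1),\qquad D=\nu+1,\qquad L=\ln(r_m/r_a).\tag{4}$$
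The pair is *near* if $L\le D$ and *far* otherwise. For a near pair, let $N_{a,m}$ be the quantile score for $(b,2r_m)$. For a far pair, let it be the quadratic $b$-score. Let $N_m=\max_aN_{a,m}$, where the maximum is over levels $a\le m$. Define
$$
\begin{aligned}
\varphi_m(\theta)&=\inf\{N_m(y-\theta):\ y\text{ differs from }g\text{ in at most }m\text{ entries}\},\\
\hat\sigma_m^2&=\frac1{nd}\min_{|S|=n-m}\ \min_\theta\sum_{i\in S}q_i\|g_i-\theta\|^2 .
\end{aligned}
$$

**Algorithm 1.** The constant $K$ is chosen in Appendix A.3.

1. Initialize $\hat g$ as the FedAvg aggregate.
2. For each level $m$, in increasing order:
   - Choose $\theta_m$ with $\varphi_m(\theta_m)\le\inf\varphi_m+r_m\hat\sigma_m$.
   - Let $B_m$ be the closed ball with center $\theta_m$ and radius $\varphi_m(\theta_m)+Kr_m\hat\sigma_m$.
   - Replace $\hat g$ by its Euclidean projection onto $B_m$.
3. Output $\hat g$.

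Under the attacks we consider, $\hat\sigma_m>0$ almost surely, by (12) below. Since $\varphi_m$ is Lipschitz in $(g,\theta)$, we can choose $\theta_m$ measurably as the first suitable point in an enumeration of $\mathbb Q^d$.

If $\sigma$ is known, we set $\hat\sigma_m=\sigma$ and $K=40$, and treat every pair as near.

## 7 Theoretical Analysis

### 7.1 Definitions and Assumptions

**Assumption 1.** The updates follow the Gaussian model of Section 3, and $2M+2\le n$.

Put $\kappa=n/(n-2M-1)$. If $n\ge3M+1$, then $\kappa\le4$.

**Definition 3 (Admissible).** A vector $0<r_0\le\dots\le r_M$ is *admissible* if, for all $0\le a\le m\le M$,
$$J(a+m,r_m)\ \ge\ d+D\Big[\Big(\frac{r_m}{r_a}\Big)^{2/D}-1\Big],\qquad D=d(n-a-m-1)+1.\tag{5}$$
If $\sigma$ is known, the right side is replaced by its limit as $D\to\infty$, which is $d+2\ln(r_m/r_a)$.

Two explanations of the reports, with $a$ and $m$ malicious clients, share at least $n-a-m$ honest clients. These clients provide $D-1$ degrees of freedom for estimating $\sigma$.

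### 7.2 The Achievable Errors

**Theorem 1.** *Under Assumption 1, there is a constant $C$, depending only on an upper bound for $\kappa$, such that the following holds for all quantities and all $d$.*

1. *If $r$ is achievable, then $Cr$ is admissible.*
2. *If $r$ is admissible, then Algorithm 1 achieves $Cr$.*

*If $\sigma$ is known, both statements hold with the corresponding definition of admissibility and a universal $C$.*

The proof is in Appendices A.2 and A.3. For fixed $n$ and $d$, the characterization becomes a system of linear inequalities in $\ln r_0,\dots,\ln r_M$.

**Corollary 1.** *Under Assumption 1 with $\sigma$ unknown, and up to a factor depending only on $n$ and $d$, the achievable vectors are those that satisfy*
$$r_a\,r_m^{\nu}\ \ge\ q_{a+m+1}^{-(\nu+1)/2},\qquad \nu=d(n-a-m-1),\qquad 0\le a\le m\le M.\tag{6}$$

Let $\sigma\rho_m$ be the minimax expected error against an informed attacker when the server knows both $m$ and $\sigma$. The *price of adaptation* is the infimum of all $P$ for which $(P\rho_0,\dots,P\rho_M)$ is achievable.

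**Corollary 2.** *Under Assumption 1, a server that knows $m$ but not $\sigma$ can attain $\sigma\rho_m$ up to a factor depending only on $\kappa$.*

*Now fix $n$, $d$ and $M\ge1$. The largest price of adaptation over quantities with $q_1/q_n\le\Lambda$ is*
$$\Theta\big(\Lambda^{1/(2d(n-2M)+2)}\big)\ \text{ if $\sigma$ is unknown},\qquad \Theta\big(\sqrt{1+\ln\Lambda}\big)\ \text{ if $\sigma$ is known}.$$

Yi et al. allow dependent coordinates. They compare the $L^1$ error with $\|\boldsymbol\sigma\|_1$, the sum of the coordinate standard deviations. In that setting, a large dimension does not reduce the price.

**Corollary 3.** *Let the per-sample gradient be Gaussian with an arbitrary unknown covariance whose diagonal is positive. In every dimension, the vectors $r$ for which some rule guarantees $\mathbb E\|\mathcal A(g)-\mu\|_1\le r_m\|\boldsymbol\sigma\|_1$ are exactly those achievable for $d=1$. Proposition 1 also holds in this setting, with $d$ replaced by $1$.*

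The corollaries are proved in Appendix A.4. Gaussian gradients satisfy the sub-exponential assumption of [3], so the lower bounds apply to that class of distributions.

**Remark 1.** Take $M=m$, $r_0=q_1^{-1/2}$ and $r_1=\dots=r_m=q_1^{1/(2d(n-m-1))}$. Then (6) is an equality for the pair $(0,0)$, and its left side is at least $1$ for every other pair. For fixed $n$ and $d$, some rule therefore matches FedAvg up to a constant in attack-free rounds and attains the exponent in (2).

**Remark 2.** The upper bound does not extend to the whole sub-exponential class of [3]. Let $d=1$, and let each sample equal $\mu\pm\sigma$ with equal probability. Use the notation of Proposition 1 with $a=0$, and let $S_1$ imitate honest clients for $(\mu,\sigma)=(0,1)$.

Let $Y$ be the output when all clients in $T$ report $1$. Under $(\mu,\sigma)=(1-\eta,\eta)$, this event has probability $2^{-Q}$, so $2^{-Q}\,\mathbb E|Y-1+\eta|\le\eta r_m$. If $r_m$ is finite, letting $\eta\to0$ gives $Y=1$ almost surely. The same event has probability $2^{-Q}$ in an attack-free round with parameters $(0,1)$. Hence $r_0\ge2^{-Q}$, however large the quantities in $S_1$ are.

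## 8 Conclusion

For one round of Gaussian updates and an informed attacker, condition (5) describes, up to the stated constants, all expected errors that a quantity-aware rule can guarantee. Not knowing the noise level costs a constant, and not knowing the number of malicious clients costs the square root of a logarithm. Not knowing either, which is the situation of FedRA, costs a power of the quantity imbalance in the worst case. We leave open a polynomial-time rule and the full characterization for blind attackers.

## A Theoretical Proofs

Throughout, $u$ is a fixed unit vector. We use two known facts.

**(F1)** By the Chernoff bound, $\Pr[\chi_k^2\le xk]\le(ex)^{k/2}$ for all $x>0$.

**(F2)** If a sum of independent Bernoulli variables has an integer mean, then that mean is a median [19]. By raising the success probabilities, it follows that a sum with mean at most an integer $b$ is at most $b$ with probability at least $1/2$.

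### A.1 Proof of Proposition 1

Put $D=\nu+1$ and $\eta=h/(10\max(r_m,h))\le1/10$. Let $\bar g=\sum_{i\in T}q_ig_i/Q$. We define two joint laws of the reports and a vector $\mu'$.

- **Law $P_1$.** Draw $\mu'\sim\mathcal N(hu,(1-\eta^2)I/Q)$. The clients in $S_0\cup T$ are honest with parameters $(\mu',\eta)$. Each client in $S_1$ sends an independent $\mathcal N(0,I/q_i)$ vector. This is a blind attack.
- **Law $P_0$.** The clients in $S_1\cup T$ are honest with parameters $(0,1)$. The attacker draws $\mu'$ from its conditional law given $\bar g$ under $P_1$. Each client in $S_0$ then sends an independent $\mathcal N(\mu',\eta^2I/q_i)$ vector.

The residuals $(\sqrt{q_i}(g_i-\bar g))_{i\in T}$ lie in a fixed subspace of dimension $\nu$. Let $W\in\mathbb R^\nu$ be their coordinates in an orthonormal basis. Under both laws, $\bar g$ and $W$ are independent, with
$$P_1:\ \bar g\sim\mathcal N(hu,I/Q),\ W\sim\mathcal N(0,\eta^2I);\qquad P_0:\ \bar g\sim\mathcal N(0,I/Q),\ W\sim\mathcal N(0,I).$$
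The conditional law of all other variables given $(\bar g,W)$ is the same under both. Put $\xi=\sqrt Q\langle u,\bar g-hu\rangle$, which is standard normal under $P_1$. Since $Qh^2=D$,
$$\frac{dP_0}{dP_1}=\eta^\nu e^{(\eta^{-2}-1)\|W\|^2/2}\,e^{-D/2-\sqrt D\xi}\ \ge\ \eta^\nu e^{-D/2-\sqrt D\xi}.$$

Consider the event
$$F=\{\langle u,\mu'\rangle\ge h,\quad \xi\le2,\quad \|\mathcal A(g)-\mu'\|\le h/2\}.$$
Markov's inequality gives $P_1(F)\ge\frac12-0.03-2\eta r_m/h\ge\frac14$. On $F$ we have $\|\mathcal A(g)\|\ge h/2$ and $dP_0/dP_1\ge\eta^\nu e^{-5D/2}$. Therefore
$$r_a\ge\frac h2P_0(F)\ge\frac h8\,\eta^\nu e^{-5D/2}.$$
Substituting the value of $\eta$ and using $10e^{5/2}<130$ gives (1). ∎

### A.2 Proof of Theorem 1, Part 1

Let $r$ be achievable. Fix any $a\le m\le M$ and use the notation (4). Steps 1 and 2 use only $\sigma=1$, so they also apply when $\sigma$ is known.

**Step 1: $J(2m,700r_m)\ge d$.** Put $R=700r_m$ and suppose that $J(2m,R)<d$. Let $e$ be optimal in (3), and put $s^2=R^2/(100d)$. Consider the following experiment.

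1. Draw $\mu\sim\mathcal N(0,s^2I)$ and honest updates $X$ with mean $\mu$.
2. Independently, put each client $i$ in a set $U$ with probability $1-e_i$.
3. Draw $\mu'$ as a fresh sample from the posterior of $\mu$ given $(U,X_U)$.
4. Set $Y_i=X_i$ for $i\in U$. For $i\notin U$, independently couple $Y_i\sim\mathcal N(\mu',I/q_i)$ maximally with $X_i$.

Then $(\mu',Y)$ has the same law as $(\mu,X)$. Given $U$, we have $\mu-\mu'\sim\mathcal N(0,2vI)$, where $v=(s^{-2}+\sum_{i\in U}q_i)^{-1}\le s^2$. We bound four bad events.

- Since $\mathbb E\sum_{i\in U}q_i<d/R^2$, Markov's inequality gives $\Pr[2v<s^2]\le0.01$.
- Markov's inequality also gives $\Pr[\|\mu-\mu'\|>R]\le2s^2d/R^2=0.02$.
- By (F1), $\Pr[2v\ge s^2,\ \|\mu-\mu'\|<R/100]\le(e/100)^{d/2}\le0.17$.
- Given $(U,\mu,\mu')$ with $\|\mu-\mu'\|\le R$, the entries outside $U$ disagree independently, with probabilities at most $\tau(t_i)$. Average over $U$ and apply (F2). The probability that $\|\mu-\mu'\|\le R$ and more than $2m$ entries disagree is at most $1/2$.

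Hence there is an event $G$ of probability at least $0.3$ on which $\|\mu-\mu'\|\ge R/100$ and $X,Y$ differ in at most $2m$ entries. On $G$, form a vector $g$ that is within $m$ entries of each.

An attacker who sees $(\mu,X)$ can sample the remaining variables and submit $g$ when $G$ occurs. So can an attacker who sees $(\mu',Y)$. Thus
$$2r_m\ge\mathbb E\big[(\|\mathcal A(g)-\mu\|+\|\mathcal A(g)-\mu'\|)\mathbf 1_G\big]\ge0.003R=2.1r_m,$$
a contradiction.

**Step 2: $J(b,8r_m)\ge L/2-1$.** Put $R=8r_m$, and let $e$ be optimal for $J(b,R)$. Draw honest updates $Y$ with mean $Ru$. Independently for each $i$, with probability $e_i$ couple $X_i\sim\mathcal N(0,I/q_i)$ maximally with $Y_i$, and otherwise set $X_i=Y_i$. Form $g$ from $X$ by copying $Y$ at the first $a$ disagreeing entries, or at all of them if there are fewer. Call this joint law $\tilde P$.

By (F2), with probability at least $1/2$ there are at most $b$ disagreements. In that case $g$ is within $m$ entries of $Y$, and an attacker who sees $Y$ can submit it. Markov's inequality gives
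$$\tilde p:=\tilde P[\|\mathcal A(g)\|\ge R/2]\ge\tfrac12-2r_m/R=\tfrac14 .$$

Now let $P$ be the law in which $X$ is honest with mean $0$, and $(Y,g)$ has the same conditional law given $X$ as before. This is an attack on at most $a$ clients, so
$$p:=P[\|\mathcal A(g)\|\ge R/2]\le2r_a/R=e^{-L}/4.$$

Under $\tilde P$, the $X_i$ are independent with laws $e_i\mathcal N(0,I/q_i)+(1-e_i)\mathcal N(Ru,I/q_i)$. Convexity of relative entropy and the data processing inequality give
$$\tfrac12J(b,R)\ge\mathrm{KL}(\tilde P\|P)\ge\tilde p\ln(1/p)-\ln2\ge\tfrac14L-\tfrac12\ln2 .$$
This proves Step 2.

**Step 3: combining the bounds.** By Lemma 1 and Steps 1 and 2, $J(b,700r_m)\ge\max(d,L/2-1)$. Since $d\ge1$, this maximum is at least $(d+2L)/9$. Therefore
$$J(b,2100r_m)\ge d+2L.\tag{7}$$
Scaling $r$ does not change $L$, so (7) proves Part 1 when $\sigma$ is known.

Now let $\sigma$ be unknown. If $L\le5D$, then $D(e^{2L/D}-1)\le2Le^{10}$. By (7) and Lemma 1, condition (5) holds for $2100e^5r$.

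If $L>5D$, apply Proposition 1 with $T=\{b+1,\dots,n\}$, so that $h=\sqrt{D/Q_b}$. If $r_m\le h$, then (1) would give $r_a\ge130^{-D}r_m$, which is impossible because $\ln130<5$. So $r_m>h$, and (1) becomes
$$(130r_m)^2Q_b\ge De^{2L/D}.$$
We have $n\le\kappa D$ and $d\le D$. Lemma 1 now gives
$$J\big(b,130\sqrt{1+3\kappa}\,r_m\big)\ge(1+3\kappa)De^{2L/D}-3n\ge De^{2L/D}\ge d+D(e^{2L/D}-1).$$
This is (5) for $130\sqrt{1+3\kappa}\,r$. ∎

### A.3 Proof of Theorem 1, Part 2

Let $r$ be admissible. For any $m'\le M$, the smallest level $a\ge m'$ has $r_a\le2r_{m'}$. It therefore suffices to bound the error by $C\sigma r_a$ when $a$ is a level and at most $a$ entries are replaced.

Write $z=X-\mu$, and regard $Z$ as a vector in $\mathbb R^{nd}$. For every pair of levels,
$$nd/\kappa\le\nu,\qquad D\le2\nu,\qquad D\le nd.$$
Consecutive levels differ by a factor of at least $2$ in $r$. So if one level of a pair is fixed, the sum of $e^{-L}$ over the other level is at most $2$.

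**Step 1: the size of the scores.** For a near pair of levels $a'\le m$, condition (5) and Lemma 1 give $J(b,2r_m)\ge4d+8L$. By Lemma 2, $\Pr[N_{a',m}(z)>40x\sigma r_m]\le e^{-x-2L}$ for $x\ge1$. Integrating gives
$$\mathbb E\,(N_{a',m}(z)-40\sigma r_m)_+\le15\sigma r_me^{-2L}.\tag{8}$$
For a far pair, (5) and Lemma 1 give $r_m^2Q_b\ge\frac12De^{2L/D}$. Hence
$$N_{a',m}(z)=\frac{\sigma\|Z\|}{\sqrt{Q_b}}\le\sigma r_m\beta\,\frac{\|Z\|}{\sqrt{nd}},\qquad\beta=\sqrt{2\kappa}\,e^{-L/D}.\tag{9}$$
Sum (8) over the near pairs, and use $\beta\le\sqrt{2\kappa}$ for all far pairs at once. This gives
$$\mathbb E\,N_m(z)\le(70+\sqrt{2\kappa})\,\sigma r_m.\tag{10}$$

**Step 2: a deterministic error bound.** Let $m\ge a$ be a level. Any $y$ within $m$ entries of $g$ is within $a+m$ entries of $X$. Since $N_{a,m}$ is an $(a+m)$-score and $N_{a,m}\le N_m$,
$$\|\theta_m-\mu\|\le\varphi_m(\theta_m)+N_{a,m}(z).$$
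It follows that
$$\operatorname{dist}(\mu,B_m)\le\Delta_m:=(N_{a,m}(z)-Kr_m\hat\sigma_m)_+ .$$

At level $a$ we have $\inf\varphi_a\le\varphi_a(\mu)\le N_a(z)$. So every point of $B_a$ is within $3N_a(z)+(K+2)r_a\hat\sigma_a$ of $\mu$. Projections are nonexpansive, so each later projection increases the distance to $\mu$ by at most $\operatorname{dist}(\mu,B_m)$. The output thus satisfies
$$\|\hat g-\mu\|\le3N_a(z)+(K+2)r_a\hat\sigma_a+\sum_{\text{levels }m>a}\Delta_m.\tag{11}$$

Choosing $S$ among the unreplaced clients and $\theta=\mu$ shows that $\hat\sigma_a\le\sigma\|Z\|/\sqrt{nd}$. Hence $\mathbb E\hat\sigma_a\le\sigma$. In view of (10), it remains to bound the sum in (11).

**Step 3: the lower tail of $\hat\sigma_m$.** For a set $T$ of $n-a-m$ clients,
$$\min_\theta\sum_{i\in T}q_i\|X_i-\theta\|^2=\sigma^2\|\Pi_TZ\|^2,$$
where $\Pi_T$ is an orthogonal projection of rank $\nu$. Put
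$$U_T=\|\Pi_TZ\|/\sqrt{nd},\qquad V_T=\|Z-\Pi_TZ\|/\sqrt{nd}.$$
These two variables are independent. Every set of $n-m$ clients contains $n-a-m$ unreplaced ones. Together with (F1), this gives
$$\hat\sigma_m\ge\sigma\min_TU_T,\qquad\Pr[U_T\le x]\le(\sqrt{e\kappa}\,x)^\nu.\tag{12}$$
There are at most $2^n\le2^{\kappa\nu}$ sets $T$.

**Step 4: near pairs.** If $K$ is large enough in terms of $\kappa$, then (12) gives
$$\Pr[K\hat\sigma_m<40\sigma]\le\big(40\cdot2^\kappa\sqrt{e\kappa}/K\big)^\nu\le e^{-4\nu}\le e^{-2L}.$$
We also have
$$\Delta_m\le(N_{a,m}(z)-40\sigma r_m)_++40\sigma r_m\mathbf 1\{K\hat\sigma_m<40\sigma\}.$$
By (8), $\mathbb E\Delta_m\le55\sigma r_me^{-2L}=55\sigma r_ae^{-L}$. The near pairs therefore contribute at most $110\sigma r_a$ in total.

**Step 5: far pairs.** Take $K\ge2\sqrt{2\kappa}$, so that $K\ge2\beta$. By (9) and (12),
$$\Delta_m\le\sigma r_m\sum_T\big(\beta(U_T+V_T)-KU_T\big)_+\le\sigma r_m\sum_T\beta V_T\,\mathbf 1\{U_T\le2\beta V_T/K\}.$$
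Conditioning on $V_T$ and applying (12) gives
$$\mathbb E\Delta_m\le\sigma r_m\,2^n\beta^{D}\big(2\sqrt{e\kappa}/K\big)^\nu\max_T\mathbb EV_T^{D}.$$

By the inequality of arithmetic and geometric means,
$$\mathbb E\|Z\|^{2D}=\prod_{j=0}^{D-1}(nd+2j)\le(nd+D)^D\le(2nd)^D.$$
Hence $\mathbb EV_T^D\le2^{D/2}$. Also $r_m\beta^D=(2\kappa)^{D/2}r_a$. Using $D\le2\nu$, we obtain
$$\mathbb E\Delta_m\le\sigma r_a\,2^n\big(8\kappa\sqrt{e\kappa}/K\big)^\nu\le2^{-n}\sigma r_a,$$
provided that $K\ge8\kappa\sqrt{e\kappa}\,4^\kappa$. There are fewer than $n$ levels, so the far pairs contribute at most $\sigma r_a$ in total. Substituting these bounds into (11) proves the claim.

If $\sigma$ is known, there are no far pairs and the indicator in Step 4 vanishes. All constants are then universal. ∎

### A.4 Proofs of the Corollaries

**Corollary 1.** Put $x=(r_m/r_a)^{2/D}\ge1$. Condition (6) says that $r_m^2q_{b+1}\ge x$. The right side of (5) lies between $x$ and $Dx$, and $q_{b+1}\le Q_b\le nq_{b+1}$.

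By Lemma 1, if $r$ is admissible then $\sqrt n\,r$ satisfies (6). Conversely, if $r$ satisfies (6) then $\sqrt{nd+3n}\,r$ is admissible. Now apply Theorem 1 with $\kappa\le n$. ∎

When $\sigma$ is known, the same argument replaces (6) by
$$r_m^2q_{a+m+1}\ge1+\ln(r_m/r_a).\tag{13}$$

**Corollary 2.** Apply Theorem 1 with $M=m$ to constant vectors. Both definitions of admissibility then reduce to $J(2m,r_m)\ge d$, which proves the first claim.

From now on, constants may depend on $n$ and $d$. By (13), $\rho_m\asymp q_{2m+1}^{-1/2}$.

For the upper bounds, note that $q_{a+m+1}\ge q_{2m+1}$. So $P\rho$ satisfies (6) as soon as $P^D\gtrsim\rho_m/\rho_a$ for all pairs. The pairs with $a=m$ need only $P\gtrsim1$. For $a<m$, we have $\rho_m/\rho_a\lesssim\sqrt\Lambda$ and $D\ge D_*:=d(n-2M)+1$. Hence $P\asymp\Lambda^{1/(2D_*)}$ suffices. In the same way, $P\asymp\sqrt{1+\ln\Lambda}$ suffices for (13).

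For the lower bounds, give $2M-1$ clients the quantity $\lfloor\Lambda\rfloor$ and all others the quantity $1$. Then $\rho_{M-1}\asymp\Lambda^{-1/2}$, $\rho_M\asymp1$ and $q_{2M}=1$. For the pair $(M-1,M)$, condition (6) forces $P^{D_*}\gtrsim\sqrt\Lambda$, and condition (13) forces $P^2\gtrsim1+\ln\Lambda$. ∎

**Corollary 3.** Given a scalar rule, apply it to each coordinate. Each coordinate follows the scalar model, and the other coordinates serve only as randomness for the attacker. Summing the errors gives $r_m\|\boldsymbol\sigma\|_1$.

Conversely, take a rule in dimension $d$. Replace each scalar report $x$ by $(x,\dots,x)$, apply the rule, and average the coordinates of its output. The lifted honest reports are Gaussian with $\|\boldsymbol\sigma\|_1=d\sigma$. The scalar error is at most $1/d$ times the $L^1$ error. This lifting also preserves blindness of the attacker, which gives the claim about Proposition 1. ∎

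### A.5 Proof of Lemma 1

Increasing $b$ enlarges the feasible set in (3). Replacing $R$ by $KR$ shrinks that set and multiplies the objective by $K^2$. The indicator of $\{1,\dots,b\}$ is feasible, so $J(b,R)\le R^2Q_b$.

For the lower bound, $1-\tau(t)\le e^{-t^2/8}$ implies $t^2(1-\tau(t))\le8/e<3$. Therefore
$$\min(t_i^2,\lambda\tau(t_i))\ge\tau(t_i)\min(t_i^2,\lambda)\ge\min(t_i^2,\lambda)-3.$$
Take $\lambda=t_{b+1}^2$. Then $\sum_i\min(t_i^2,\lambda)-\lambda b=R^2Q_b$, and the dual form of (3) gives the claim. ∎

### A.6 Proof of Lemma 2

Let $y,y'$ differ in at most $b$ entries, and put $z=y-\theta$ and $z'=y'-\theta'$. At every agreeing entry, $z_i-z_i'=\theta'-\theta$.

**The quadratic score.** The agreeing entries have total quantity at least $Q_b$. Since $N$ is a norm,
$$\|\theta-\theta'\|\le N(z-z')\le N(z)+N(z').$$

**Construction of the quantile score.** Let $\lambda$ be optimal in (3), and put $w_i=\min(\lambda,t_i^2/\tau(t_i))$. Then
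$$\sum_iw_i\tau(t_i)=\lambda b+J(b,R)>\lambda b.$$
Let $\mathcal V=-\mathcal V$ be a $\frac12$-net of the unit sphere with $|\mathcal V|\le2\cdot5^d\le e^{3d}$. With the convention $\operatorname{sgn}0=1$, define
$$c_v(z)=\min\Big\{c\ge0:\ \sum_iw_i\operatorname{sgn}(c-\langle v,z_i\rangle)>\lambda b\Big\},\qquad N(z)=2\max_{v\in\mathcal V}c_v(z).$$
The sum is nondecreasing and right-continuous in $c$, and it exceeds $\lambda b$ for large $c$. So the minimum exists. Moving every $z_i$ by at most $\delta$ changes $c_v$ by at most $\delta$, so $N$ is Lipschitz.

Choose $v\in\mathcal V$ with $\langle v,\theta'-\theta\rangle\ge\|\theta'-\theta\|/2$. The sums defining $c_v(z)$ and $c_{-v}(z')$ add up to more than $2\lambda b$. The disagreeing entries contribute at most $2\lambda b$ to this total. Hence both signs are positive at some agreeing entry $i$, and
$$\tfrac12\|\theta'-\theta\|\le\langle v,z_i\rangle-\langle v,z_i'\rangle\le c_v(z)+c_{-v}(z').$$
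So $N$ is a $b$-score.

**A moment bound.** We claim that for $\zeta\sim\mathcal N(0,1)$, $t>0$ and $0\le w\le t^2/\tau(t)$,
$$\mathbb E\,e^{-w\operatorname{sgn}(10t-\zeta)}\le e^{-w\tau(t)}.\tag{14}$$
The function $\tau$ is increasing and concave, and $\frac13\min(t,1)\le\tau(t)\le0.4t$.

If $t\le1/6$, then $w\le3t$. The sign has mean $\tau(20t)\ge2t\ge\tau(t)+w/2$, so (14) follows from Hoeffding's lemma.

If $t>1/6$, then $w\le18t^2$. For $s,s'\ge0$ we have $\Phi(-s-s')\le e^{-s'^2/2}\Phi(-s)$. Therefore
$$p:=\Phi(-10t)\le e^{-36t^2}\Phi(-t/2)\le\tfrac12e^{-2w}(1-\tau(t)).$$
Using $e^{2w}-1\le2we^{2w}$, the left side of (14) is
$$e^{-w}\big(1+p(e^{2w}-1)\big)\le e^{-w}\big(1+w(1-\tau(t))\big)\le e^{-w\tau(t)}.$$

**The tail of the quantile score.** Fix $v\in\mathcal V$ and $x\ge1$. If $c_v(X-\mu)>10x\sigma R$, then
$$\sum_iw_i\operatorname{sgn}(10xt_i-\langle v,Z_i\rangle)\le\lambda b.$$
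Concavity gives $\tau(xt_i)\le x\tau(t_i)$, so $xw_i\le(xt_i)^2/\tau(xt_i)$. We can therefore apply (14) with $w=xw_i$ and $t=xt_i$. By Markov's inequality and independence, the probability of the event above is at most
$$\exp\Big(x\lambda b-x\sum_iw_i\tau(xt_i)\Big)\le e^{-xJ(b,R)}.$$
A union bound over $\mathcal V$ completes the proof. ∎
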